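# On the Range and Uniform Accuracy of the Linear TD Critic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite-time analyses of actor-critic algorithms need the temporal difference (TD) solution to be bounded and accurate uniformly over policies. Boundedness is usually derived from an eigenvalue condition that can fail when the actor stops exploring, and accuracy is usually assumed. We ask what the features alone guarantee. For given features and a given value function, we determine the closure of the set of TD($\lambda$) solutions over all irreducible Markov chains. It is the union of the bounded cells of an explicit hyperplane arrangement, and it is the same for every $\lambda<1$. This gives sharp worst-case constants for the norm and the uniform error of the critic. They depend only on the set of feature vectors, and the bounds extend to discounted TD with no dependence on the discount factor. The constants also reveal a large cost of bootstrapping. With two tilings, the approximation factor of Monte Carlo regression is at most linear in the number of tiles. That of TD($\lambda$) is exponential for every fixed $\lambda<1$, even with constant mixing time, and the resulting error can lead the actor to its worst policy.

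## 1 Introduction

An actor-critic algorithm [Konda and Tsitsiklis, 2000] improves a policy using a value estimate supplied by TD learning. Qiu et al. [2019] view its average reward version as a bilevel problem whose lower-level solution $\omega^*(\theta)$ is the linear TD(0) fixed point. Their finite-time analysis controls this solution in two ways. It lies in a ball of radius $4r_{\max}/\overline\lambda$, where $\overline\lambda$ is an eigenvalue lower bound assumed for all policies. Its error is assumed to be at most $\mathcal E_{\rm approx}$ in an *unweighted* norm, which counts rare states as much as frequent ones. However, TD weights states by their frequency, and an improving actor makes some states arbitrarily rare. This raises our question: *as the Markov chain varies, where can the TD solution go, and how wrong can it be?*

Existing theory does not settle this. Most error bounds use the stationary $L^2$ norm [Tsitsiklis and Van Roy, 1997, 1999, Yu and Bertsekas, 2010, Mou et al., 2020], which says little about rare states. Classical sup-norm bounds cover special architectures such as aggregation and scale as $1/(1-\gamma)$ [Gordon, 1995, Tsitsiklis and Van Roy, 1996]. For aggregation, Van Roy [2006] shows that stationary weights improve the policy loss. For general normalized features, Amortila et al. [2023] obtain the sup-norm factor $1+(1+\gamma)/\sigma_{\min}(A)$, where $A$ is the TD matrix, together with a matching off-policy lower bound. That factor diverges as exploration vanishes. So do the standard bounds on the norm and the Lipschitz constant of $\omega^*$ [Bhandari et al., 2018, Wu et al., 2020]. Even eigenvalue-free convergence rates retain $\|\omega^*\|_2$ as a parameter [Lee and Orabona, 2025].

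The closest precedent is in linear algebra. Weighted least-squares solutions are bounded uniformly over the weights [Stewart, 1989, Todd, 1990], and they lie in the convex hull of interpolating solutions [Ben-Tal and Teboulle, 1990]. Forsgren [1996] extends the boundedness to symmetric diagonally dominant weight matrices. For a reversible chain, TD minimizes a Dirichlet form [Ollivier, 2018], so this theory applies. A general chain gives a nonsymmetric weight matrix, which those results do not cover. We show that it nevertheless produces no new solutions, up to closure.

**Main Contribution.** **(1)** We describe the range of the TD solution exactly. **(2)** We obtain sharp constants for its norm and uniform error with general linear features. To our knowledge, these are the first such bounds that are independent of the chain. **(3)** We derive a projection radius and a Lipschitz constant for $\omega^*(\theta)$ without an eigenvalue assumption. **(4)** We prove an exponential separation between TD($\lambda$) and Monte Carlo critics on rapidly mixing chains, and show that it affects the actor.

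## 2 Background

Consider an MDP with finite state space $\mathcal S$, finite action space, and rewards $|r(s,a,s')|\le r_{\max}$. A policy $\pi_\theta$, $\theta\in\mathbb R^m$, induces a transition matrix $P_\theta$ and an expected reward vector $r_\theta$.

**Assumption 2.1.** *Every $P_\theta$ is irreducible.*

The average reward $J(\pi_\theta)$ and the value function satisfy
$$(I-P_\theta)V^{\pi_\theta}=r_\theta-J(\pi_\theta)\mathbf 1.$$
Any irreducible $P$ and any $V\in\mathbb R^{\mathcal S}$ occur together, through the reward $V(s)-V(s')$. We therefore treat them as independent inputs. We write $d$ for the stationary distribution of $P$, and $D=\operatorname{diag}(d)$.

Values matter only up to an additive constant, so we measure uniform error by the span $\operatorname{sp}(f)=\max f-\min f$. We say that $P$ is *$\tau$-mixing*, for $\tau\ge1$, if
$$\sum_{t\ge0}\max_s d_{TV}\big(P^t(s,\cdot),d\big)\le\tau .$$
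The geometric mixing assumption of Qiu et al. [2019] gives $\tau=\max\{1,C_{\rm mix}/(1-\alpha)\}$. We assume mixing only where stated.

## 3 Actor-Critic Algorithm

The critic is $V_\omega=\Phi\omega$, where the rows of $\Phi$ are the features $\phi(s)\in\mathbb R^n$. We study the exact lower-level solution, so the errors below remain even with unlimited data.

### 3.1 Actor Step

Given the critic, the mean actor update is
$$\theta_{t+1}=\theta_t+\beta_t\,\mathbb E\big[\big(r-J(\pi_{\theta_t})+V_\omega(s')-V_\omega(s)\big)\nabla\log\pi_{\theta_t}(a\,|\,s)\big].\tag{1}$$
The expectation is over a stationary transition, and the stepsizes are positive with $\sum_t\beta_t=\infty$.

### 3.2 Critic Step

**Assumption 3.1.** *$\Phi$ has full column rank, and $\mathbf 1$ is not in its range.*

Equivalently, $\Phi\nu$ is nonconstant for all $\nu\ne0$, or the differences $\phi(s)-\phi(s')$ span $\mathbb R^n$.

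Let $e_\omega=V-\Phi\omega$ be the residual. For $\lambda\in[0,1)$, the TD($\lambda$) solution $\omega^\lambda(P,V)$ [Tsitsiklis and Van Roy, 1999] is defined by
$$\Phi^\top D(I-P_\lambda)\,e_\omega=0,\qquad P_\lambda=(1-\lambda)\sum_{j\ge0}\lambda^jP^{j+1}.\tag{2}$$
The matrix $P_\lambda$ is irreducible with stationary distribution $d$. The solution exists and is unique, because $f^\top D(I-P_\lambda)f>0$ for nonconstant $f$. In particular, $\omega^*(\theta)=\omega^0(P_\theta,V^{\pi_\theta})$. The *Monte Carlo critic* $\omega^1(P,V)$ is the slope in the $d$-weighted regression of $V$ on $\phi$ with an intercept. Our benchmark is the best uniform error
$$\varepsilon(V)=\min_\omega\operatorname{sp}(V-\Phi\omega).$$

The hyperplanes $e_\omega(s)=e_\omega(s')$, for $\phi(s)\ne\phi(s')$, divide the parameter space according to the ordering of the residuals. The closed *cell* of $\omega$, which may be lower dimensional, is
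$$F(\omega)=\{u:\ e_u(s)\ge e_u(s')\ \text{ whenever }\ e_\omega(s)\ge e_\omega(s')\}.$$
Let $\mathcal B(V)$ be the union of the bounded cells. Call $\omega$ an *interpolant* if
$$(\phi(s_i)-\phi(s_i'))^\top\omega=V(s_i)-V(s_i'),\qquad i=1,\dots,n,$$
for some $n$ pairs of states with linearly independent feature differences. None of these objects involves $P$.

**Proposition 3.2** (Bounded Cells)**.** *The set $\mathcal B(V)$ is compact, contains all interpolants, and lies in their convex hull. A point $\omega$ belongs to it if and only if there is no $\nu\neq0$ for which $\Phi\nu$ is a nondecreasing function of $e_\omega$.*

The proof is in Supplementary Material §A.

## 4 Theoretical Results

Assumption 3.1 is in force unless stated otherwise. We begin with the main theorem.

**Theorem 4.1** (Range of the TD Solution)**.** *For every $V$ and every $\lambda\in[0,1)$,*
$$\operatorname{closure}\{\omega^\lambda(P,V):\ P\text{ irreducible}\}=\mathcal B(V).$$
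*The same equality holds when $P$ ranges only over symmetric transition matrices with positive entries.*

The proof is in Supplementary Material §B. Thus every TD solution is a convex combination of finitely many interpolants that do not depend on the chain. With one feature, $\mathcal B(V)$ is the interval between the smallest and largest secant slopes of $V$ against $\phi$.

Let $X=\phi(\mathcal S)$ be the set of distinct feature vectors. Define
$$\chi(X)=\max_Z\|Z^{-1}\mathbf 1\|_2,\qquad \Lambda(X)=\max_Z\max_{x,x'\in X}(x-x')^\top Z^{-1}\mathbf 1,$$
where $Z$ ranges over the invertible $n\times n$ matrices whose rows are differences of vectors in $X$.

**Theorem 4.2** (Sharp Radius and Approximation Factor)**.** *For every irreducible $P$, every $V$ and every $\lambda\in[0,1)$, the solution $\omega=\omega^\lambda(P,V)$ satisfies*
$$\|\omega\|_2\le\chi(X)\operatorname{sp}(V),\qquad \operatorname{sp}(V-\Phi\omega)\le\big(1+\Lambda(X)\big)\,\varepsilon(V).$$
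*Moreover:*

1. *If every vector in $X$ is the feature of at least two states, neither constant can be reduced, for any $\lambda<1$.*
2. *We always have $1+\Lambda(X)\ge|X|$, with equality if $X$ is affinely independent.*
3. *If $X\subset\mathbb Z^n$ has Euclidean diameter $\Delta$, then $\Lambda(X)\le n\Delta^n$. For binary features, $\Lambda(\{0,1\}^n)=n^{(1/2+o(1))n}$.*

The proof is in Supplementary Material §C. We note two implications.

- **No dependence on the chain:** Slow mixing, vanishing stationary probabilities and additional states with the same features cannot make the factor exceed $1+\Lambda(X)$.
- **An obstruction for every architecture:** Under the condition in part 1, the worst-case factor is at least the number of distinct feature vectors, however small the dimension $n$ is. Since the constants can be large, eigenvalue bounds may be better for well-explored chains.

We now return to the lower-level solution of the actor-critic problem.

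**Theorem 4.3** (Regularity without Exploration)**.** *Suppose Assumption 2.1 holds, every $P_\theta$ is $\tau$-mixing, and $\pi_\theta$ is continuously differentiable with $\|\nabla\log\pi_\theta(a\,|\,s)\|_2\le G_\pi$. Let $\overline\varepsilon=\sup_\theta\varepsilon(V^{\pi_\theta})$. Then $\overline\varepsilon\le4\tau r_{\max}$, and*
$$\|\omega^*(\theta)\|_2\le4\chi(X)\tau r_{\max},$$
$$\|\omega^*(\theta)-\omega^*(\theta')\|_2\le\chi(X)G_\pi\Big[12\tau^2r_{\max}+2|\mathcal S|\big(1+\Lambda(X)\big)\overline\varepsilon\Big]\|\theta-\theta'\|_2 .$$

The proof is in Supplementary Material §D. These hypotheses allow $\overline\lambda=0$. For example, take states $\{0,1\}$ and $\phi(s)=s$, and let the policy choose the next state to be $1$ with probability $p=(1+e^{-\theta})^{-1}$. The chain mixes in one step, but the TD matrix is the scalar $p(1-p)$, whose infimum is zero. Theorem 4.3 still provides a finite projection radius, and hence a finite $\mathcal E_{\rm approx}$.

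The average reward bounds also cover all discount factors at once.

**Corollary 4.4** (Discounted TD)**.** *Assume only that $\Phi$ has full column rank, and let $X_0=X\cup\{0\}$. For every irreducible $P$ and $\gamma\in[0,1)$, the solution of $\Phi^\top D(I-\gamma P)(V-\Phi\omega)=0$ satisfies*
$$\|\omega\|_2\le2\chi(X_0)\|V\|_\infty,\qquad \|V-\Phi\omega\|_\infty\le\big(1+2\Lambda(X_0)\big)\min_u\|V-\Phi u\|_\infty .$$

The proof is in Supplementary Material §E.

The extremal chains for Theorem 4.2 may mix slowly. We next show that fast mixing does not prevent large amplification. Tile the grid $\mathcal S=\{0,\dots,k\}^2$, $k\ge2$, once by rows and once by columns:
$$V_\omega(i,j)=\xi_i+\zeta_j,\qquad \xi_0=\zeta_0=0,\qquad \omega=(\xi_1,\zeta_1,\dots,\xi_k,\zeta_k).$$
Let $\Gamma_k(\lambda)$ be the supremum of $\operatorname{sp}(V-\Phi\omega^\lambda(P,V))/\varepsilon(V)$ over irreducible $3$-mixing chains $P$ and all $V$ with $\varepsilon(V)>0$.

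**Theorem 4.5** (Cost of Bootstrapping)**.** *For two tilings, $\Gamma_k(1)\le2k+2$. For every $\lambda<1$,*
$$2(2-\lambda)^{k-2}\le\Gamma_k(\lambda)\le1+2k\,4^k .$$
*If $1-\lambda\le1/(24k+12)$, then $\Gamma_k(\lambda)\le4k+4$.*

**Corollary 4.6** (Effect on the Actor)**.** *For each $k\ge9$ there is an MDP on this grid with a one-parameter policy class such that $r_{\max}\le2$, $G_\pi\le1$, every $P_\theta$ is irreducible and $3$-mixing, and $\overline\varepsilon\le2^{4-k}$. The reward $J(\pi_\theta)$ increases strictly from $0$ to $1$ as $\theta$ ranges over $\mathbb R$. Under update (1):*

1. *with the Monte Carlo critic, $J(\pi_{\theta_t})\to1$ from every initial point;*
2. *with the TD(0) critic, $J(\pi_{\theta_t})\to0$ from every sufficiently negative initial point.*

Both proofs are in Supplementary Material §F.

- **Exponential separation:** Bertsekas [1995] showed by example that TD(0) can approximate much worse than TD(1). Here the factor is $2^{\Theta(k)}$ for each fixed $\lambda<1$, with standard features and constant mixing time.
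- **Trace length:** A polynomial factor requires $1/(1-\lambda)=\Omega(k/\log k)$, and a trace length of order $k$ suffices. The required length grows with the number of tiles although the mixing time is fixed.
- **Meaning of $\mathcal E_{\rm approx}$:** The error of the TD solution can be of order one even when every value function is exponentially close to linear.

# Supplementary Material

## A Proof of Proposition 3.2

There are finitely many cells, and each is a closed polyhedron. Hence $\mathcal B(V)$ is compact. A bounded cell is the convex hull of its vertices. At a vertex, $n$ linearly independent constraints are tight, so the vertex is an interpolant. Conversely, the cell of an interpolant is a single point.

If $\omega\in F(u)$, then $F(\omega)\subseteq F(u)$. Thus $\omega\in\mathcal B(V)$ exactly when $F(\omega)$ is bounded, that is, when it contains no ray $\{\omega-t\nu:t\ge0\}$ with $\nu\neq0$. Since $e_{\omega-t\nu}=e_\omega+t\Phi\nu$, it contains this ray exactly when
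$$e_\omega(s)\ge e_\omega(s')\ \Longrightarrow\ (\Phi\nu)(s)\ge(\Phi\nu)(s').$$
This says that $\Phi\nu$ is a nondecreasing function of $e_\omega$. ∎

## B Proof of Theorem 4.1

For a stationary transition $(s,s')$, both states have law $d$. Therefore, for any functions $f$ and $e$,
$$f^\top D(I-P)e=\mathbb E\big[(f(s')-f(s))\,e(s')\big].\tag{3}$$
The following lemma is a strict form of the classical rearrangement inequality.

**Lemma B.1.** *If $P$ is irreducible and $f$ is a nonconstant, nondecreasing function of $e$, then $f^\top D(I-P)e>0$.*

*Proof.* Let $A$ be a nonempty proper superlevel set of $e$. A stationary transition enters and leaves $A$ with the same probability $q_A$, which is positive by irreducibility. By (3),
$$\mathbf 1_A^\top D(I-P)e\ge q_A\Big(\min_Ae-\max_{A^c}e\Big)>0 .$$
The function $f$ is a constant plus a nonzero nonnegative combination of such indicators. The constant contributes zero. ∎

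**Every solution lies in $\mathcal B(V)$.** If $\omega$ solves (2), then $(\Phi\nu)^\top D(I-P_\lambda)e_\omega=0$ for all $\nu$. For $\nu\ne0$, the function $\Phi\nu$ is nonconstant. By Lemma B.1 applied to $P_\lambda$, it is not a nondecreasing function of $e_\omega$. Proposition 3.2 gives $\omega\in\mathcal B(V)$, and this set is closed.

**Every point of $\mathcal B(V)$ is a limit of solutions.** Fix $\omega\in\mathcal B(V)$ and write $e=e_\omega$. List each unordered pair of distinct states once, as $(s_l,s_l')$, oriented so that $h_l=e(s_l)-e(s_l')\ge0$. Put
$$z_l=\phi(s_l)-\phi(s_l'),\qquad U=\{\nu:\ z_l^\top\nu=0\text{ whenever }h_l=0\}.$$
By Proposition 3.2, no nonzero $\nu\in U$ satisfies $z_l^\top\nu\ge0$ for all $l$.

We use Stiemke's lemma. For finitely many linear functionals, either some vector makes all of them nonnegative and one positive, or a combination of them with strictly positive coefficients vanishes. Applied on $U$, it gives $y_l>0$ with $\sum_{h_l>0}y_lz_l\in U^\perp$. Hence, for some real numbers $t_l$,
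$$\sum_{h_l>0}y_lz_l=\sum_{h_l=0}t_lz_l .$$

For $K\ge1$, give pair $l$ the weight $c_l=y_l/h_l$ if $h_l>0$, and $c_l=K$ otherwise. Let $L$ be the Laplacian of this weighted complete graph. For small $\eta>0$, the matrix $P=I-\eta L$ is symmetric and stochastic with positive entries. Its TD(0) solution does not depend on $\eta$. Writing that solution as $\omega+u$, equation (2) becomes
$$\sum_lc_lz_lz_l^\top u=\sum_lc_lh_lz_l=\sum_{h_l=0}t_lz_l .$$
Set $Q=\sum_lc_l(z_l^\top u)^2$. Taking the inner product with $u$ and using Cauchy–Schwarz gives $Q\le\|t\|_2\sqrt{Q/K}$, so $Q\le\|t\|_2^2/K$. The $z_l$ span $\mathbb R^n$, and the weights have a positive lower bound independent of $K$. Thus $u\to0$ as $K\to\infty$, which settles $\lambda=0$.

For general $\lambda<1$, we have $I-P_\lambda=(I-P)(I-\lambda P)^{-1}$. With $K$ fixed,
$$\frac{1-\lambda}{\eta}(I-P_\lambda)\to L\qquad\text{as }\eta\to0.$$
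Since $\Phi^\top L\Phi$ is invertible, $\omega^\lambda(P,V)\to\omega+u$. Letting $K\to\infty$ completes the proof. ∎

## C Proof of Theorem 4.2

**Upper bounds.** An interpolant has the form $Z^{-1}b$ with $\|b\|_\infty\le\operatorname{sp}(V)$. A convex function on a cube is maximized at a vertex, and the signs of that vertex can be absorbed into the rows of $Z$. Hence every interpolant satisfies
$$\|\omega\|_2\le\chi(X)\operatorname{sp}(V),\qquad\operatorname{sp}(\Phi\omega)\le\Lambda(X)\operatorname{sp}(V).\tag{4}$$
By Theorem 4.1, Proposition 3.2 and convexity, so does every TD solution.

Replacing $V$ by $V-\Phi u$ replaces the solution $\omega$ by $\omega-u$. Therefore
$$\operatorname{sp}(V-\Phi\omega)\le\operatorname{sp}(V-\Phi u)+\operatorname{sp}(\Phi(\omega-u))\le(1+\Lambda(X))\operatorname{sp}(V-\Phi u).$$
Minimizing over $u$ gives the second bound of the theorem.

**Part 1.** For each $x\in X$, choose distinct states $x^+$ and $x^-$ with feature $x$. Let $V$ equal $1$ on the states $x^+$ and $0$ elsewhere. Then $\operatorname{sp}(V)=\varepsilon(V)=1$.

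If $Z$ has rows $x_i-y_i$, the pairs $(x_i^+,y_i^-)$ show that $\omega=Z^{-1}\mathbf 1$ is an interpolant. Its residual satisfies
$$e_\omega(y^+)-e_\omega(x^-)=1+(x-y)^\top Z^{-1}\mathbf 1\qquad\text{for all }x,y\in X.$$
Thus interpolants attain both constants. By Theorem 4.1, they are limits of TD($\lambda$) solutions.

**Part 2.** Order $X$ as $x_1,\dots,x_N$ by a linear functional that separates its points. The polyhedron
$$\{\omega:\ (x_{i+1}-x_i)^\top\omega\ge1\text{ for all }i<N\}$$
contains a multiple of that functional. It contains no line, because the consecutive differences span $\mathbb R^n$. It therefore has a vertex, which has the form $Z^{-1}\mathbf 1$. Summing the constraints at this vertex gives $\Lambda(X)\ge N-1$.

If $X$ is affinely independent, the rows of any $Z$ are the edges of a spanning tree on $X$. Summing along a path in the tree gives $\Lambda(X)\le N-1$.

**Part 3.** By Cramer's rule, each entry of $(x-x')^\top Z^{-1}$ is a ratio of determinants. The denominator is a nonzero integer, and Hadamard's inequality bounds the numerator by $\Delta^n$. Hence $\Lambda(X)\le n\Delta^n$, which is $n^{1+n/2}$ for the binary cube.

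Alon and Vu [1997] prove that the largest absolute entry in the inverse of an invertible $n\times n$ zero-one matrix is $n^{(1/2+o(1))n}$. Such a matrix is an admissible $Z$. After suitable sign changes of its rows, a coordinate of $Z^{-1}\mathbf 1$ is at least this large. The cube contains $0$ and the unit vectors, so the lower bound follows. ∎

## D Proof of Theorem 4.3

For a $\tau$-mixing chain, the solution of $(I-P)v=f-(d^\top f)\mathbf 1$ is $\sum_{t\ge0}(P^tf-(d^\top f)\mathbf 1)$ up to a constant. Hence
$$\operatorname{sp}(v)\le2\tau\operatorname{sp}(f).\tag{5}$$
In particular, $\varepsilon(V^{\pi_\theta})\le\operatorname{sp}(V^{\pi_\theta})\le4\tau r_{\max}$, and the radius follows from Theorem 4.2.

For the Lipschitz bound, we show that the derivative of $\omega^*$ is itself a TD solution with the same feature set. We drop $\theta$ from the notation, and let a dot denote differentiation in a unit direction. The score bound gives $|\dot P|\le G_\pi P$ entrywise. It also gives
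$$\|\dot r+\dot PV\|_\infty\le G_\pi\big(r_{\max}+\operatorname{sp}(V)/2\big)\le3\tau G_\pi r_{\max}.$$
Since $(I-P)\dot V=\dot r+\dot PV-\dot J\mathbf 1$, inequality (5) yields $\operatorname{sp}(\dot V)\le12\tau^2G_\pi r_{\max}$.

By the Markov chain tree theorem, $d(s)=w_s/\sum_{s'}w_{s'}$, where each $w_s$ is a sum of products of $|\mathcal S|-1$ entries of $P$. It follows, as in O'Cinneide [1993], that $|\dot d|\le2(|\mathcal S|-1)G_\pi d$. Thus $q(s,s')=d(s)P(s,s')$ satisfies $|\dot q|\le2|\mathcal S|G_\pi q$.

Write $e=V-\Phi\omega^*$, and let $c$ be the midpoint of its range. By (3) and stationarity, the following hold for every $\theta$:
$$\sum_{s,s'}q(s,s')(\phi(s')-\phi(s))\,e(s')=0,\qquad \sum_{s,s'}q(s,s')(\phi(s')-\phi(s))=0 .$$
Differentiating both, and subtracting $c$ times the second derivative from the first, gives
$$\sum_{q(s,s')>0}q(s,s')(\phi(s')-\phi(s))\big[W(s,s')-\phi(s')^\top\dot\omega^*\big]=0,\tag{6}$$
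where
$$W(s,s')=\dot V(s')+\frac{\dot q(s,s')}{q(s,s')}\big(e(s')-c\big).$$

Consider the chain of consecutive pairs $(s,s')$ with $q(s,s')>0$, and give $(s,s')$ the feature $\phi(s')$. This chain is irreducible, has stationary distribution $q$, and has feature set $X$. By (3), equation (6) is its TD(0) equation for the value function $W$. Theorem 4.2 therefore gives
$$\|\dot\omega^*\|_2\le\chi(X)\operatorname{sp}(W)\le\chi(X)\big[\operatorname{sp}(\dot V)+2|\mathcal S|G_\pi\operatorname{sp}(e)\big].$$
Finally, use $\operatorname{sp}(e)\le(1+\Lambda(X))\overline\varepsilon$ and integrate along the segment from $\theta$ to $\theta'$. ∎

## E Proof of Corollary 4.4

Add a state $\dagger$ with $\phi(\dagger)=0$ and $V(\dagger)=0$. From an original state, move according to $P$ with probability $\gamma$, and to $\dagger$ otherwise. From $\dagger$, draw the next state from $d$.

This chain is irreducible, and its stationary distribution is proportional to $(d,1-\gamma)$. The extended features satisfy Assumption 3.1 and have feature set $X_0$. Equation (2) with $\lambda=0$ is the discounted equation in the statement.

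The norm bound now follows from (4). Applying (4) to $V-\Phi u$, and using that $\Phi(\omega-u)$ vanishes at $\dagger$, gives
$$\|\Phi(\omega-u)\|_\infty\le2\Lambda(X_0)\|V-\Phi u\|_\infty.$$
The triangle inequality finishes the proof. ∎

## F Proofs of Theorem 4.5 and Corollary 4.6

**Upper bounds.** The features are integral, with $n=2k$ and diameter $2$. Theorem 4.2 gives $\Gamma_k(\lambda)\le1+2k4^k$.

Let $\Pi$ be the $d$-weighted orthogonal projection onto the span of $\mathbf 1$ and the columns of $\Phi$. A weighted least-squares solution of a full-column-rank system is a convex combination of the solutions of its nonsingular square subsystems [Ben-Tal and Teboulle, 1990]. View state $(i,j)$ as an edge between row $i$ and column $j$. The nonsingular subsystems are then the spanning trees of the complete bipartite graph. For each tree, the fitted value at $(i,j)$ is an alternating sum of the data along a path of at most $2k+1$ edges.

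Hence $\|\Pi f\|_\infty\le(2k+1)\|f\|_\infty$. Since $\Pi$ preserves constants, the same bound holds in span. This gives
$$\operatorname{sp}((I-\Pi)V)\le(2k+2)\varepsilon(V),\tag{7}$$
which is the claim for $\lambda=1$.

For $\lambda<1$, let $e$ be the TD residual. Equation (2) and stationarity give $\Pi(e-P_\lambda e)=0$, so $e=(I-\Pi)V+\Pi P_\lambda e$. For a $3$-mixing chain, $\operatorname{sp}(P_\lambda e)\le6(1-\lambda)\operatorname{sp}(e)$. Therefore
$$\operatorname{sp}(e)\le(2k+2)\varepsilon(V)+6(2k+1)(1-\lambda)\operatorname{sp}(e).$$
If $1-\lambda\le1/(24k+12)$, the last coefficient is at most $1/2$, and the factor is at most $4k+4$.

**Lower bound.** We repeat, at successively rarer states, an amplification like that in the off-policy divergence example of Tsitsiklis and Van Roy [1996]. Put $o=(0,0)$, and for $i=1,\dots,k$ put
$$u_{2i-1}=(i,i-1),\qquad u_{2i}=(i,i).$$
For small $\eta>0$, define $P$ as follows.

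- From $o$, move to $u_l$ with probability $\eta^l$. Move to each remaining state other than $o$ with probability $\eta^{2k+1}$. Otherwise stay at $o$.
- From $(i,i-1)$, move to $(i-1,0)$.
- From every other state, move to $o$.

The chain is irreducible. For small $\eta$, we have $P^2(s,o)\ge3/4$ for all $s$. Thus $P^2$ contracts total variation by a factor of $1/4$, and $P$ is $3$-mixing because $\sum_t4^{-\lfloor t/2\rfloor}=8/3$.

As $\eta\to0$ with $k$ fixed, the balance equations give
$$d(o)\to1,\qquad d(u_l)=\eta^l(1+O(\eta)),\qquad d(i,0)=O(\eta^{2i+1})\quad(i\ge2).$$
Every other state has mass $O(\eta^{2k+1})$.

The vectors $\phi(u_1),\dots,\phi(u_{2k})$ form a basis, and $\phi(i,0)$ lies in the span of the first $2i$ of them. Let $f_l$ be the function in the range of $\Phi$ with $f_l(u_j)=\mathbf 1\{j=l\}$. It vanishes at $o$, and it vanishes at $(i,0)$ when $l>2i$. Hence every state other than $u_l$ at which $f_l$ is nonzero has mass $O(\eta^{l+1})$.

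Let $V$ be the indicator of $(1,0)$, so that $0<\varepsilon(V)\le1$ and $e(o)=0$. System (2) is equivalent to
$$\eta^{-l}f_l^\top D(I-P_\lambda)e=0,\qquad l=1,\dots,2k.$$
In the limit $\eta\to0$, the state $o$ is absorbing, and these equations converge coefficientwise to
$$e(i,i)=0,\qquad e(i,i-1)=(1-\lambda)\,e(i-1,0),\qquad i=1,\dots,k.$$
The limiting system has the unique solution
$$\zeta_i=-\xi_i,\qquad\xi_1=\xi_2=1,\qquad\xi_i=(2-\lambda)\xi_{i-1}\quad(i\ge3).$$
It is therefore nonsingular, and the TD solutions converge to its solution. In particular,
$$e(0,k)\to(2-\lambda)^{k-2},\qquad e(k,0)\to-(2-\lambda)^{k-2}.\tag{8}$$
This proves Theorem 4.5. ∎

**Proof of Corollary 4.6.** Use the same $P$, and multiply $V$ by $2^{4-k}$. Action $0$ moves according to $P$. Action $1$ does so with probability $1/2$, and otherwise jumps to $(0,k)$. Set
$$r(s,a,s')=a+V(s)-V(s'),\qquad\pi_\theta(1\,|\,s)=p=(1+e^{-\theta})^{-1}.$$
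Then $J(\pi_\theta)=p$, and $V^{\pi_\theta}=V$ up to a constant. The score is $a-p$.

The induced chain is irreducible for every $p\in[0,1]$. On differences of probability distributions it acts as $(1-p/2)P$, so it is also $3$-mixing.

For a critic with residual $e$, the TD error is $a-p+e(s)-e(s')$. The expectation in (1) therefore equals $p(1-p)H(p)$, where
$$H(p)=1-\tfrac12\big[e(0,k)-d_p^\top Pe\big]$$
and $d_p$ is the stationary distribution. For either critic, $H$ is continuous on $[0,1]$.

For the Monte Carlo critic, (7) gives $H(p)\ge1-(k+1)2^{4-k}\ge1/2$ for all $p$.

For TD(0), (8) and the rescaling give $H(0)\to-1$ as $\eta\to0$. Fix $\eta$ small enough that $H(0)<-1/2$. Then $H\le-1/2$ on some interval $[0,p_0]$ with $p_0>0$.

Thus $\theta_t$ increases in the first case. In the second case it decreases whenever the initial $p$ is at most $p_0$. A finite limit is impossible in both cases, because the mean update would stay bounded away from zero while $\sum_t\beta_t=\infty$. Hence $\theta_t\to+\infty$ and $\theta_t\to-\infty$, respectively. ∎
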